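# One adversary suffices: adversarial training matches every convex regularizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear regression, adversarial training behaves like lasso under $\ell_\infty$ attacks and like ridge regression under $\ell_2$ attacks. We determine how far this resemblance goes. Given the feature covariance and any countable list of convex penalties, there is a single disturbance set for which adversarial training, with no tuning and no knowledge of the noise level, predicts as well as the best penalty on the list. The loss is an absolute constant factor plus the usual logarithmic price of selection. The comparison is with the exact fixed-design risk of each penalty. It holds at every parameter and noise level for which the resulting bound is small relative to the noise variance. The main step is a merging theorem: up to constants, an oracle choice among convex penalties can be replaced by one fixed convex penalty. We prove it with a transport inequality for Gaussian measure and a fixed-point argument.

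## 1 Introduction

Adversarial training fits a model to the worst perturbation of each training input [5]. Ribeiro, Zachariah and Schön [1] showed that in linear regression it is closely related to familiar estimators. A cube of disturbances gives solutions resembling lasso, a Euclidean ball gives solutions resembling ridge regression, and small disturbances give minimum-norm interpolators. It was later shown that the radius can be set without knowing the noise level [2]. This suggests a general-purpose estimator whose only modelling choice is the adversary.

How much can such an estimator do? There are two apparent limits. First, an adversary can only produce a penalty that is a seminorm, whereas quadratic penalties, the elastic net and shape constraints are not of this form. Second, practitioners try many penalties, each along a whole regularization path, and keep the best. That selection is not a convex operation.

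We prove that neither limit costs more than a constant factor. The whole search over penalties and tuning parameters can be built into one disturbance set, chosen before the outputs are seen.

### 1.1 Setup

Let $y_i=x_i^\top\beta^*+\sigma\xi_i$ for $i=1,\dots,n$, where $x_i\in\mathbb R^m$ and the $\xi_i\sim N(0,1)$ are independent of each other and of the inputs. A *disturbance set* is a compact, convex, symmetric $\mathcal U\subset\mathbb R^m$. Write $h_{\mathcal U}(\beta)=\max_{v\in\mathcal U}v^\top\beta$. By the dual formulation [1, 2], adversarial training minimizes

$$R^{\rm adv}(\beta;\delta)=\frac1n\sum_{i=1}^n\max_{\Delta x_i\in\delta\mathcal U}\big(y_i-(x_i+\Delta x_i)^\top\beta\big)^2=\frac1n\sum_{i=1}^n\big(|y_i-x_i^\top\beta|+\delta h_{\mathcal U}(\beta)\big)^2 .$$

The adversary may instead share its budget among the samples, using radii $\delta_i$ with $\frac1n\sum_i\delta_i^2\le\delta^2$. This gives the robust regression objective (see [4, 6])

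$$R^{\rm rob}(\beta;\delta)=\big(n^{-1/2}|y-X\beta|+\delta h_{\mathcal U}(\beta)\big)^2 .$$

Here $|\cdot|$ is the Euclidean norm. Throughout, $g\sim N(0,I_d)$ has law $\gamma$ and density $\varphi$, and $C$ is an absolute constant that may change between occurrences. A *penalty* is a proper closed convex function, so convex constraints are included. A *list* is a finite or countable family of penalties $\phi_a$ with weights $\pi_a>0$ and $\sum_a\pi_a\le1$.

For a penalty $\phi$ on $\mathbb R^d$, a point $\theta$ and a noise level $\tau>0$, define the normalized error and risk of penalized least squares:

$$u(g)=\frac{\operatorname{prox}_{\tau\phi}(\theta+\tau g)-\theta}{\tau},\qquad k(\phi;\theta,\tau)=\mathbb E|u(g)|^2. \tag{1}$$

Set $k(\phi;\theta,0)=\mathbb E\operatorname{dist}(g,\partial\phi(\theta))^2$. Proximal maps are 1-Lipschitz, so $k(\phi;\theta,\tau)\le k(\phi;\theta,0)$.

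**The benchmark.** Let $\Sigma$ be the feature covariance, $d=\operatorname{rank}\Sigma$, $\tau=\sigma/\sqrt n$ and $\rho=\|\beta^*\|_\Sigma=|\Sigma^{1/2}\beta^*|$. For a nonnegative penalty $\phi_a$ on $\mathbb R^m$, consider

$$\hat\beta_a\in\arg\min_\beta\ \tfrac12\beta^\top\Sigma\beta-q^\top\beta+\tau\rho\,\phi_a(\beta/\rho),\qquad q\sim N(\Sigma\beta^*,\tau^2\Sigma). \tag{2}$$

If $X^\top X/n=\Sigma$ and $q=X^\top y/n$, this is ordinary penalized least squares. For random features it is the idealized version in which the sample covariance is replaced by $\Sigma$. The factor $\rho$ fixes the units of $\beta$. It cancels when $\phi_a$ is a norm, and for ridge regression it only relabels the tuning parameter. Our estimator is told neither $\rho$ nor $\sigma$.

Identify the range of $\Sigma$ with $\mathbb R^d$, and let $\tilde\phi_a$ be the closure of $z\mapsto\inf\{\phi_a(\beta):\Sigma^{1/2}\beta=z\}$. Put

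$$k_a=k\big(\tilde\phi_a;\Sigma^{1/2}\beta^*/\rho,\ \tau/\rho\big),$$

with $k_a=0$ if $\rho=0$. Whenever (2) has minimizers, its exact prediction risk is

$$\mathcal E(\phi_a)=\mathbb E\|\hat\beta_a-\beta^*\|_\Sigma^2=\sigma^2k_a/n .$$

### 1.2 Summary of the contributions

**C-1.** We *prove that one adversary matches any list of convex regularizers.*

**Theorem 1.** *There are absolute constants $c_0$ and $C$ with the following property. For every $\Sigma$ and every list of nonnegative penalties there is a disturbance set $\mathcal U$, depending on nothing else, for which the following holds. Take any $n$, $\beta^*$, $\sigma\ge0$ and $\eta\in(0,1)$, and let*

$$K=1+\log(1/\eta)+\inf_a\{k_a+\log(1/\pi_a)\},\qquad \delta=c_0/\sqrt n .$$

*If $n\ge CK$, then with probability at least $1-\eta$,*

$$\|\hat\beta-\beta^*\|_\Sigma^2\le C\,\frac{\sigma^2K}{n}$$

1. *for every minimizer $\hat\beta$ of $R^{\rm adv}(\cdot;\delta)$, when the $x_i$ are independent $N(0,\Sigma)$ vectors;*
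2. *for every minimizer $\hat\beta$ of $R^{\rm rob}(\cdot;\delta)$, when $X$ is any fixed matrix with $X^\top X/n=\Sigma$.*

There is no condition on $\Sigma$, on the size of $\beta^*$ or on the structure of the penalties. In the second case, the comparison is with the true risk of the listed estimators on the same design.

**C-2.** We *prove that convex penalties are closed under oracle selection.* For a list on $\mathbb R^d$, write

$$K(\theta,\tau)=1+\inf_a\{k(\phi_a;\theta,\tau)+\log(1/\pi_a)\}.$$

**Theorem 2.** *For every list:*

1. *there is a convex $\Phi:\mathbb R^d\to\mathbb R$ with $k(\Phi;\theta,\tau)\le CK(\theta,\tau)$ for all $\theta$ and all $\tau>0$;*
2. *there is a norm satisfying the same bound for all $|\theta|=1$ and all $\tau>0$. If the $\phi_a$ are positively homogeneous, it holds for all $\theta$.*

Both theorems are derived in Section 2 from two propositions. The merging construction is in Section 3.

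### 1.3 Related work

**Adversarial training in linear models.** Ribeiro et al. [2] extend [1] to general norms, find the exact interpolation threshold, and prove a slow rate with a noise-independent radius, as for square-root lasso [7]. Xie and Huo [3] prove fast rates for sparse and group-sparse parameters under restricted eigenvalue conditions. Stefansson, Vävinggren and Ribeiro [4] treat a family of objectives containing both $R^{\rm adv}$ and $R^{\rm rob}$. These papers analyse a prescribed adversary on a fixed design, and their bounds grow with the norm of $\beta^*$.

**Selecting among estimators.** Oracle inequalities with a $\log(1/\pi_a)$ term are classical in model selection and aggregation [8–10], and this term is unavoidable in general [11]. Those procedures select or mix the candidates after seeing the data. In Theorem 2 the selection is absorbed into a convex penalty fixed in advance.

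**Designing convex penalties.** Atomic norms give penalties for many particular structures, with logarithmic bounds for vertex-transitive sets of atoms [12]. The quantity $k(\phi;\theta,0)$ controls exact recovery [12] and is the small-noise risk [13]. Optimal regularizers are studied in [14]. Limitations are known for combinations of norms [15], for separable penalties [16], and for convex penalties at the level of exact constants [17]. We know of no earlier result that merges arbitrary convex penalties.

**Tools.** Our localization condition is a variant of the local Gaussian widths used by Chatterjee [18]. The transport argument builds on McCann's interpolation of monotone maps [19] and its Gaussian applications [20], on Caffarelli's contraction theorem [21], and on Stein's identity.

## 2 Adversarial training and localized penalties

**Definition.** A penalty $\Phi$ is *$K$-localized at $(\theta,\tau)$*, for $K\ge1$ and $\tau\ge0$, if there is a *centre* $b$ with $\Phi(b)<\infty$ and $|b-\theta|\le\tau\sqrt K$ such that, for all $t>0$,

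$$\Omega_t:=\sup_{|w|\le t}\{\langle g,w\rangle-\Phi(b+w)+\Phi(b)\}\quad\text{satisfies}\quad\mathbb E\,\Omega_t\le t\sqrt K+\tau K. \tag{3}$$

The property is preserved when $K$ increases. It is also preserved under locally uniform limits of $\Phi$ and limits of $(\theta,\tau,K)$, as one sees by passing to a convergent subsequence of centres. Taking expectations at a fixed $w$ gives

$$\Phi(b+w)-\Phi(b)\ge-|w|\sqrt K-\tau K. \tag{4}$$

**Proposition 3.** *For every list on $\mathbb R^d$:*

1. *there is an even convex $\Phi$, with $0\le\Phi\le L|\cdot|$ for some finite $L$, that is $CK(\theta,\tau)$-localized at every $(\theta,\tau)$ with $\tau>0$;*
2. *there is a norm that, for every $\tau\ge0$, is $CK(\theta/|\theta|,\tau/|\theta|)$-localized at $(\theta,\tau)$ for all $\theta\ne0$, and $C$-localized at $(0,\tau)$.*

**Proposition 4.** *Let $y=X\theta+\sigma\xi$, and let $h_{\mathcal U}=h$ be a norm that is $K$-localized at $(\theta,\sigma/\sqrt n)$. Suppose $n\ge CK$ and $\delta=c_0/\sqrt n$. With probability at least $1-2e^{-K}$, every minimizer $\hat z$ satisfies $|\hat z-\theta|^2\le C\sigma^2K/n$, in each of two cases:*

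1. *$X$ has independent $N(0,1)$ entries and the objective is $R^{\rm adv}$;*
2. *$X$ is fixed, $X^\top X=nI_d$, and the objective is $R^{\rm rob}$.*

*Proof of Theorem 1.* Apply Proposition 3(2) to the list $\tilde\phi_a$. Let $h$ be the resulting norm, let $V$ be the unit ball of its dual, and set $\mathcal U=\Sigma^{1/2}V$. Then $h_{\mathcal U}(\beta)=h(\Sigma^{1/2}\beta)$, and $h$ is $CK$-localized at $(\Sigma^{1/2}\beta^*,\sigma/\sqrt n)$. In the variable $z=\Sigma^{1/2}\beta$, the two cases of the theorem are those of Proposition 4. Finally, $2e^{-K}\le\eta$. ∎

*Proof of Theorem 2.* For positively homogeneous penalties, $k$ is unchanged when $\theta$ and $\tau$ are scaled together. So by Proposition 3, it suffices to show that $K$-localization implies $k\le25K$.

Let $t=\tau\sqrt K$ and $w=\theta+\tau u-b$. Since $g-u\in\partial\Phi(b+w)$,

$$\frac{|w|^2-t|w|}{\tau}\le\langle u,w\rangle\le\langle g,w\rangle-\Phi(b+w)+\Phi(b)\le\max(1,|w|/t)\,\Omega_t,$$

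where the last step uses concavity. Hence $|u|\le2\sqrt K+\Omega_t/t$. The variable $\Omega_t/t$ is nonnegative, 1-Lipschitz in $g$, and has mean at most $2\sqrt K$. By the Gaussian Poincaré inequality its $L^2$ norm is at most $3\sqrt K$. ∎

### 2.1 Examples

**Entire regularization paths.** Take $N$ nonnegative penalties, such as ridge, lasso, group lasso and total variation. For each such $\phi$ and each $l\in\mathbb Z$, put $e^{l/\sqrt d}\phi$ on the list with weight $[5N\sqrt d\,(1+l^2/d)]^{-1}$. The resolvent identity gives

$$|\operatorname{prox}_{\lambda'\phi}(z)-\operatorname{prox}_{\lambda\phi}(z)|\le|\lambda'/\lambda-1|\,|z-\operatorname{prox}_{\lambda\phi}(z)|,$$

so rounding $\lambda$ down to the grid replaces $\sqrt k$ by at most $2\sqrt k+1$. One adversary therefore achieves

$$\|\hat\beta-\beta^*\|_\Sigma^2\le C\inf_{\phi,\ \lambda>0}\Big\{\mathcal E(\lambda\phi)+\frac{\sigma^2}{n}\log\frac{Nd\,(2+|\log\lambda|)}{\eta}\Big\}$$

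whenever $\sigma>0$ and the infimum is at most $\sigma^2/C$. It competes with all $N$ methods at once, each tuned by an oracle.

**A universal adversary.** Fix a prefix-free binary encoding of penalties, and give weight $2^{-\ell}$ to a penalty whose code has length $\ell$. The resulting adversary competes with every penalty that has a code, at an additive cost of order $\sigma^2\ell/n$.

**Interpolation.** Let $\sigma=0$ and $\Sigma\succ0$. Theorem 1 gives $\hat\beta=\beta^*$ once $n\ge CK$. On interpolators the objective equals $\delta^2h_{\mathcal U}^2$, so $\beta^*$ is then the unique minimum-norm interpolator. The interpolation threshold of [1, 2] is at least $c_0/\sqrt n$.

**The $\ell_\infty$ adversary.** Proposition 4 also applies to standard adversaries. Let $\Sigma=I$, let $\beta^*$ be $s$-sparse, and take $h=\lambda\|\cdot\|_1$ with $\lambda^2=2\log(em/s)$. With centre $\beta^*$, we have $\Omega_t\le t\operatorname{dist}(g,\partial h(\beta^*))$. The second moment of this distance is at most $s(1+\lambda^2)+me^{-\lambda^2/2}\le4s\log(em/s)$.

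Thus, on Gaussian features with $n\ge Cs\log(em/s)$, $\ell_\infty$-adversarial training at radius $c_0\lambda/\sqrt n$ has squared error at most $C\sigma^2s\log(em/s)/n$ with high probability, however large $\beta^*$ is.

### 2.2 Proof of Proposition 4

Let $b$ be the centre and $\varepsilon=\sqrt{K/n}$, so that $|b-\theta|\le\sigma\varepsilon$. The constant $c_0\ge4$ is chosen below, and we may assume $\varepsilon\le1/(48c_0)$. Fix $t>64c_0\sigma\varepsilon$. Then $|b-\theta|\le t/4$ and

$$\frac{t^2}{8\sigma+6t}>4c_0t\varepsilon. \tag{5}$$

We show that, with the stated probability, the objective at $b+w$ exceeds its value at $b$ for all $|w|=t$. By convexity, all minimizers then lie within $t$ of $b$. The proposition follows by taking $t=65c_0\sigma\varepsilon$ if $\sigma>0$, and letting $t\downarrow0$ if $\sigma=0$.

For $|w|\le t$, put $N(w)=h(b+w)-h(b)+4t\sqrt K$. By (3) and (4), $\mathbb E\Omega_t\le2t\sqrt K$ and $N(w)\ge2t\sqrt K$. Moving from $b$ to $b+w$ changes $\delta h$ by

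$$P=c_0\big(N(w)/\sqrt n-4t\varepsilon\big).$$

**Shared budget.** Let $r=(y-Xb)/\sqrt n$ and $g=X^\top\xi/\sqrt n$. By Gaussian concentration, with probability at least $1-2e^{-K}$ we have $\sigma/2\le|r|\le2\sigma$ and $\Omega_t\le4t\sqrt K$. The latter gives $\langle g,w\rangle\le N(w)$. For $|w|=t$,

$$|r-Xw/\sqrt n|-|r|=\frac{t^2-2\langle\theta-b,w\rangle-2\sigma\langle g,w\rangle/\sqrt n}{|r-Xw/\sqrt n|+|r|}\ge\frac{t^2}{8\sigma+2t}-\frac{4N(w)}{\sqrt n}.$$

Adding $P$ gives a positive number, by (5).

**Sample-wise budget.** Define

$$s_1(z)=\tfrac1n\|y-Xz\|_1,\qquad s_2(z)=\tfrac1{\sqrt n}|y-Xz|,\qquad s(z)=\sqrt{\sigma^2+|z-\theta|^2},$$

and let $\kappa=\sqrt{2/\pi}$. With $H=\delta h$, we have $R^{\rm adv}=s_2^2+2Hs_1+H^2$.

The increments of $s_1-\kappa s$ and $s_2-s$ between $z$ and $z'$ have sub-Gaussian norm at most $C|z-z'|/\sqrt n$. For $s_1$, this holds because its increment averages independent terms bounded by $|x_i^\top(z-z')|$. For $s_2$, it is [22, Theorem 9.1.3] applied to the Gaussian matrix $[X,\xi]$.

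For such a process, Talagrand's comparison theorem [22, Theorems 8.5.5 and 8.6.1] bounds the oscillation over a set $A$ by

$$Cn^{-1/2}\Big(\mathbb E\sup_{w\in A}\langle g,w\rangle+\nu\operatorname{diam}A\Big)$$

with probability at least $1-2e^{-\nu^2}$. Apply this to $A_l=\{|w|\le t:N(w)\le2^lt\sqrt K\}$ for $l\ge2$, with $\nu=2^l\sqrt K$. Each $A_l$ contains $0$, and its Gaussian width is at most $2^lt\sqrt K$. A union bound gives an absolute constant $C_1$ such that, with probability at least $1-e^{-K}$, both processes change by at most $C_1N(w)/\sqrt n$ between $b$ and $b+w$, for all $|w|\le t$. Set $c_0=\max(4,2C_1)$.

Write $a_1=s_1(b)$, $a_2=s_2(b)$ and $H_0=H(b)$. The residuals at $b$ are independent centred Gaussians with a common variance. So outside a further event of probability $e^{-K}$, we have $a_1\le a_2\le2a_1$.

Let $|w|=t$. Then $s(b+w)-s(b)\ge t^2/(4\sigma+3t)$. Since $\kappa\ge\frac12$, both $s_1$ and $s_2$ increase by at least

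$$D=\frac{t^2}{8\sigma+6t}-\frac{C_1N(w)}{\sqrt n}.$$

By (5), $P+D>0$ and $P+2D>0$. If $D\ge0$, the objective increases by at least

$$2(a_2+H_0)D+2(a_1+H_0)P+(D+P)^2\ \ge\ (D+P)^2>0 .$$

If $D<0$, then $P>0$. Using $s_2(b+w)^2\ge a_2^2+2a_2D$, the objective increases by at least

$$2(a_2+H_0)D+2(a_1+H_0)P+2PD+P^2\ \ge\ (2a_1+2H_0+P)(P+2D)>0 .$$

This completes the proof. ∎

## 3 Merging convex penalties

We use standard facts about proximal maps [23]. In (1), both $u(g)$ and $z(g)=g-u(g)$ are 1-Lipschitz gradients of convex functions, and

$$\theta+\tau u(g)\in\partial\phi^*(z(g)), \tag{6}$$

where $\phi^*$ is the convex conjugate. If $p\in\partial\phi^*(z)$ and $p'\in\partial\phi^*(z')$, then

$$|\phi^*(z)-\phi^*(z')|\le\max(|p|,|p'|)\,|z-z'|. \tag{7}$$

In particular, $\phi^*(z(g))$ grows at most quadratically in $g$.

Fix finitely many *sites* $(\theta_j,\tau_j)$ with $\tau_j>0$, and a probability vector $\omega$. Define $\psi:\mathbb R^d\to\mathbb R$ implicitly by

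$$\sum_j\omega_je^{-f_j(v)}=1,\qquad f_j(v)=\frac{\psi(v)-\langle v,\theta_j\rangle}{\tau_j}. \tag{8}$$

The sum is strictly decreasing in the value of $\psi$ and jointly convex in $(v,\psi)$. Hence $\psi$ is well defined, smooth and convex. Also $\psi(0)=0$, and $\nabla\psi(v)$ is a convex combination of the $\theta_j$. Our candidate penalty is $\psi^*$.

Let $\gamma_j$ be the probability measure proportional to $e^{-f_j}\gamma$, and let $\mu_j=\omega_j\int e^{-f_j}d\gamma$. By (8), $\sum_j\mu_j\gamma_j=\gamma$. Let $T_j$ be the Brenier map from $\gamma$ to $\gamma_j$, and let $W_j^2=\mathbb E|T_j(g)-g|^2$ be the squared Wasserstein distance between them.

Because $f_j$ is convex, Caffarelli's theorem [21] says that $T_j$ is a 1-Lipschitz gradient of a convex function. Almost everywhere it satisfies the change-of-variables equation [19]

$$\omega_je^{-f_j(T_j(g))}\,\varphi(T_j(g))\det\nabla T_j(g)=\mu_j\varphi(g). \tag{9}$$

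The next proposition compares the $W_j$ with the risk of an arbitrary penalty. Its exponential form allows a union bound over a list.

**Proposition 5.** *For every penalty $\phi$,*

$$\sum_j\mu_j\exp\big\{W_j^2/8-9k(\phi;\theta_j,\tau_j)\big\}\le5 .$$

To obtain a norm, we also need to make the competitors homogeneous.

**Proposition 6.** *For every penalty $\phi$ and every $K\ge1$ there is a positively homogeneous penalty $h$ such that $k(h;\theta,\tau)\le CK$ whenever $|\theta|=1$, $0<\tau\le K^{-1/2}$ and $k(\phi;\theta,\tau)\le K$.*

*Proof of Proposition 3.* For part 1, halve the weights and add the zero penalty with weight $\frac12$. This increases $K(\theta,\tau)$ by at most $\log2$ and ensures $K(\theta,\tau)\le d+2$.

**Step 1: localization at a site.** Let $v\sim\gamma_j$ have mean $\bar v_j$, so $|\bar v_j|\le W_j$. Integration by parts gives $\mathbb E\nabla f_j(v)=-\bar v_j$ and

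$$\Gamma_j:=\mathbb E\langle\nabla f_j(v),v-\bar v_j\rangle=d-\mathbb E|v|^2+|\bar v_j|^2 .$$

Convexity of $f_j$ gives $\Gamma_j\ge0$. Since $\sum_j\mu_j\gamma_j=\gamma$,

$$\sum_j\mu_j\Gamma_j=\sum_j\mu_j|\bar v_j|^2\le\sum_j\mu_jW_j^2. \tag{10}$$

Put $b=\mathbb E\nabla\psi(v)=\theta_j-\tau_j\bar v_j$. Averaging the tangent inequality for $\psi$ at $v$ shows that, for all $p$,

$$\psi(p)\ge\mathbb E\psi(v)+\langle b,p-\bar v_j\rangle-\tau_j\Gamma_j .$$

Equivalently, $\mathbb E[\psi(v)+\psi^*(b)-\langle v,b\rangle]\le\tau_j\Gamma_j$. Now take $v=T_j(g)$. Fenchel's inequality gives

$$\langle g,w\rangle-\psi^*(b+w)+\psi^*(b)\le|g-v|\,|w|+\psi(v)+\psi^*(b)-\langle v,b\rangle .$$

Hence $\psi^*$ is $K$-localized at $(\theta_j,\tau_j)$ for every $K\ge\max(1,W_j^2+\Gamma_j)$. This holds even when $\omega_j=0$.

**Step 2: choosing the weights.** Take $J$ sites and a probability vector $\omega$ on them, and write $K_j=K(\theta_j,\tau_j)$. Apply (8) to the $2J$ sites $(\pm\theta_j,\tau_j)$ with weights $\omega_j/2$. Then $\psi$ is even, and opposite sites have the same $\mu$, $W$ and $\Gamma$. In particular, the numbers $2\mu_j$, $j\le J$, form a probability vector.

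Apply Proposition 5 to $\phi_a$, multiply by $\pi_a$, and sum over $a$. Keeping only the original sites, we get

$$\sum_{j\le J}2\mu_j\exp\{W_j^2/8-9(K_j-1)\}\le10 .$$

Jensen's inequality and (10) now give

$$\sum_{j\le J}\mu_j(W_j^2+\Gamma_j)\le144\sum_{j\le J}\mu_jK_j .$$

Thus every $\omega$ belongs to $\mathcal C_j=\{\omega:W_j^2+\Gamma_j\le144K_j\}$ for some $j$ with $\omega_j>0$.

The sets $\mathcal C_j$ are closed. Indeed, $\psi(v)$ is continuous in $\omega$ on the closed simplex, and $|\psi(v)|\le|v|\max_j|\theta_j|$. By dominated convergence, $\gamma_j$ is continuous in $\omega$ for the Wasserstein distance.

The Knaster–Kuratowski–Mazurkiewicz lemma [24] states that closed subsets of the simplex with this covering property have a common point. At that point, Step 1 shows that $\Phi_J=\psi^*$ is $144K_j$-localized at all $J$ sites. It is even and nonnegative, and $\Phi_J(0)=0$.

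**Step 3: passing to the limit.** Use the first $J$ terms of a dense sequence of sites in $\mathbb R^d\times(0,\infty)$, and put $L^2=144(d+2)$. A centre $b$ for the site $(\theta_j,\tau_j)$ lies within $L\tau_j$ of $\theta_j$. Taking $w=-b$ in (4) gives

$$\Phi_J(b)\le L|b|+L^2\tau_j. \tag{11}$$

Given a ball, choose sites with small $\tau_j$ near the vertices of a much larger simplex. For all large $J$, the convex hull of their centres contains the ball, so the $\Phi_J$ are uniformly bounded there. By convexity, a subsequence converges locally uniformly to a finite even convex function $\Phi$.

The function $K(\theta,\tau)$ is an infimum of continuous functions, hence upper semicontinuous. Therefore $\Phi$ is $144K(\theta,\tau)$-localized at every $(\theta,\tau)$ with $\tau>0$. The bound (11) holds for $\Phi$ too, and letting $\tau\downarrow0$ gives $\Phi\le L|\cdot|$. This proves part 1.

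**Step 4: obtaining a norm.** Return to the original list. For $l\ge0$, let $h_{a,l}$ be given by Proposition 6 for $\phi_a$ and $K=2^l$. Form a new list from the $h_{a,l}$, with weights $\pi_a2^{-l-2}$, and the constraint to $\{0\}$, with weight $\frac12$. Its benchmark $K'$ satisfies $K'(s\theta,s\tau)=K'(\theta,\tau)$ for $s>0$, and $K'(0,\tau)\le2$.

Let $|\theta|=1$ and $\tau>0$. For each $a$, choose the least $l$ with $2^l\ge k(\phi_a;\theta,\tau)$. If $\tau^22^l\le1$, then $k(h_{a,l};\theta,\tau)\le C2^l$. Otherwise the constraint to $\{0\}$ has normalized risk $\tau^{-2}<2^l$. Hence $K'(\theta,\tau)\le CK(\theta,\tau)$.

Apply part 1 to the new list to get $\Phi$. By scaling (3), each function $\Phi(s\,\cdot)/s$ is also $CK'(\theta,\tau)$-localized at every $(\theta,\tau)$ with $\tau>0$. As $s\to\infty$, these functions increase locally uniformly to a seminorm $h_0$, which inherits the property. The norm $h=h_0+|\cdot|$ increases $\Omega_t$ by at most $t$, so it has the required localization for $\tau>0$. The case $\tau=0$ follows by letting $\tau\downarrow0$ and using $K(\theta,\tau)\le K(\theta,0)$. ∎

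### 3.1 Proof of Proposition 5

We average $T_j$ with a smoothed residual map of the competitor $\phi$. If $W_j^2$ is much larger than the competitor's risk, the averaged map covers exponentially more Gaussian mass than $T_j$ does. Convexity of $\phi$ limits how much these masses can overlap. We first need a determinant inequality.

**Lemma 7.** *If $A$ and $B$ are symmetric, $0\prec A\preceq I$ and $0\preceq B\preceq I$, then*

$$\log\det\tfrac{A+B}2-\log\det A\ge\tfrac12\operatorname{tr}(B-A)-\tfrac34\|I-B\|_F^2 .$$

*Proof.* Work in a basis where $B$ is diagonal, and write $A_{S^c}$ for the principal submatrix outside an index set $S$. Then $\det(A+B)=\sum_S\det A_{S^c}\prod_{i\in S}B_{ii}$. The Fischer and Hadamard inequalities give $\det A\le\det A_{S^c}\prod_{i\in S}A_{ii}$. Hence

$$\det(A+B)/\det A\ge\prod_i(1+B_{ii}/A_{ii}),$$

and it suffices to treat scalars $a\in(0,1]$ and $b\in[0,1]$.

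If $b\ge a$, then $\log\frac{a+b}{2a}\ge\frac{b-a}{a+b}\ge\frac{b-a}2$. If $b<a$, put $x=1-b/a$. Since $-\log(1-x/2)\le x/2+x^2/4$ on $[0,1]$,

$$\frac{b-a}2-\log\frac{a+b}{2a}\le\frac{x(1-a)}2+\frac{x^2}4 .$$

Both $x$ and $1-a$ are at most $1-b$, which finishes the proof. ∎

*Proof of Proposition 5.* Discard the sites with $\omega_j=0$. Let $u_j$ be the map (1) for $(\phi,\theta_j,\tau_j)$, and let $k_j=\mathbb E|u_j(g)|^2$.

**Step 1: the averaged maps.** Let $g'$ be an independent standard Gaussian vector, and let $\mathbb E'$ denote expectation over $g'$. Define

$$G=\tfrac12g+\tfrac{\sqrt3}2g',\qquad U_j=u_j(G),\qquad Z_j=G-U_j,\qquad\tilde u_j(g)=2\,\mathbb E'U_j .$$

The matrix $\nabla\tilde u_j=\mathbb E'\nabla u_j(G)$ is symmetric with eigenvalues in $[0,1]$. Integration by parts gives $\mathbb E'[U_jg'^\top]=\frac{\sqrt3}2\nabla\tilde u_j$. So Bessel's inequality gives

$$\tfrac14|\tilde u_j|^2+\tfrac34\|\nabla\tilde u_j\|_F^2\le\alpha_j(g):=\mathbb E'|U_j|^2,\qquad\mathbb E\alpha_j=k_j. \tag{12}$$

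Set

$$S_j(g)=\tfrac12\big(T_j(g)+g-\tilde u_j(g)\big)=\tfrac12T_j(g)+\mathbb E'Z_j .$$

This map is Lipschitz and monotone. Let $E_j$ be a Borel set of full measure on which $\nabla T_j$ exists, is symmetric and satisfies (9). There $\nabla T_j\succ0$, and hence $\nabla S_j\succ0$. It follows that $S_j$ is injective on $E_j$. Indeed, if two points had the same image, monotonicity would make the component of $S_j$ along the segment joining them constant.

We also need the quantities

$$Y_j=Z_j-\tfrac12S_j(g)-\tfrac{\sqrt3}2g'=\tfrac14\big(g-T_j(g)\big)+\tfrac12\mathbb E'U_j-U_j,\qquad\zeta_j(g)=\mathbb E'|Y_j|^2 .$$

Since $\mathbb E'|U_j-\frac12\mathbb E'U_j|^2\le\alpha_j$, we have $\mathbb E\zeta_j\le W_j^2/8+2k_j$. Therefore

$$\mathbb E(6\alpha_j+\zeta_j)\le W_j^2/8+8k_j. \tag{13}$$

**Step 2: bounding the overlap.** Let

$$F_j(g)=\omega_j\exp\{-f_j(T_j(g))-6\alpha_j(g)-\zeta_j(g)\}.$$

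We claim that, for every $p\in\mathbb R^d$,

$$\sum_{j:\ p\in S_j(E_j)}F_j\big(S_j^{-1}(p)\big)\le5. \tag{14}$$

For each index in this sum, evaluate all the quantities above at $g_j=S_j^{-1}(p)$, using the same $g'$ for every index. Put $v_j=T_j(g_j)$ and $Q_j=\psi(v_j)+2\mathbb E'\phi^*(Z_j)$, which is finite by (7). For two such indices $j$ and $l$,

$$v_j-v_l=2\,\mathbb E'(Z_l-Z_j),\qquad Z_j-Z_l=Y_j-Y_l .$$

By (6),

$$\langle Z_l-Z_j,\theta_j\rangle\le\phi^*(Z_l)-\phi^*(Z_j)+\tau_j\langle U_j,Z_j-Z_l\rangle .$$

Combining these relations with the definition of $f_j$ gives

$$f_j(v_l)-f_j(v_j)\le\frac{Q_l-Q_j}{\tau_j}+2\,\mathbb E'\langle U_j,Y_j-Y_l\rangle\le\frac{Q_l-Q_j}{\tau_j}+6\alpha_j+\frac{\zeta_j+\zeta_l}3 .$$

Group the indices by the integer $M=\lfloor\zeta_j/3\rfloor$, and in each nonempty group choose $l$ to minimize $Q_l$. For every $j$ in that group,

$$F_j(g_j)\le\omega_je^{-f_j(v_l)}\,e^{(\zeta_l-2\zeta_j)/3}\le\omega_je^{-f_j(v_l)}\,e^{1-M}.$$

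By (8), the group contributes at most $e^{1-M}$. Since $\sum_{M\ge0}e^{1-M}<5$, this proves (14).

**Step 3: integrating.** Integrate (14) against $\gamma$. The area formula and (9) give

$$5\ge\sum_j\int F_j(g)\,\varphi(S_j(g))\det\nabla S_j(g)\,dg=\sum_j\mu_j\,\mathbb E\,e^{\Lambda_j-6\alpha_j-\zeta_j}, \tag{15}$$

where

$$\Lambda_j=\tfrac12|T_j|^2-\tfrac12|S_j|^2+\log\det\nabla S_j-\log\det\nabla T_j .$$

Write $\tilde z_j=g-\tilde u_j$. Convexity of $|\cdot|^2$ and Lemma 7 give

$$\Lambda_j\ge\tfrac14\big(|T_j|^2-2\operatorname{tr}\nabla T_j\big)-\tfrac14\big(|\tilde z_j|^2-2\operatorname{tr}\nabla\tilde z_j\big)-\tfrac34\|\nabla\tilde u_j\|_F^2 .$$

For any Lipschitz map $F$, Stein's identity reads $\mathbb E[|F|^2-2\operatorname{tr}\nabla F]=\mathbb E|F(g)-g|^2-d$. Together with (12), it gives $\mathbb E\Lambda_j\ge W_j^2/4-k_j$. By (13) and Jensen's inequality, the $j$th expectation in (15) is at least $\exp\{W_j^2/8-9k_j\}$. ∎

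### 3.2 Proof of Proposition 6

Call $(\theta,\tau)$ *admissible* if it satisfies the three conditions of the proposition. We may assume that an admissible pair exists. For any such pair, write $u=u(g)$, $z=g-u$ and $p=\theta+\tau u$. Then $\mathbb E|p|^2\le4$.

Fix one admissible pair, with corresponding $u_0,z_0,p_0$, and let $\bar a=\mathbb E\phi^*(z_0)$. By (7), the function $g\mapsto\phi^*(z_0(g))$ has gradient of norm at most $|p_0|$. By the Gaussian Poincaré inequality, its variance is at most 4. Using (7) again, every admissible pair satisfies

$$\mathbb E|\phi^*(z)-\bar a|\le\mathbb E\big[(|p|+|p_0|)(|u|+|u_0|)\big]+2\le10\sqrt K .$$

Set $L=80\sqrt K$ and $c=\bar a+L/2$. Let $h$ be the support function of

$$V=\{v:\langle v,x\rangle\le\phi(x)+c+L(|x|-1)_+\ \text{ for all }x\}.$$

Take any admissible pair. By Markov's inequality, with probability at least $\frac12$ we have both $|u|\le2\sqrt K$ and $s:=c-\phi^*(z)\in[0,L]$. On this event $v=z+s\theta$ lies in $V$, because

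$$\langle v,x\rangle\le\phi(x)+\phi^*(z)+s|x|\le\phi(x)+c+L(|x|-1)_+ .$$

In particular, $V$ is nonempty and $h$ is a penalty. Since $\phi(p)+\phi^*(z)=\langle z,p\rangle$, we also have

$$h(p)\le\langle z,p\rangle+s+L\tau|u|\le\langle v,p\rangle+2L\tau|u| .$$

Let $\hat u,\hat z,\hat p$ be the analogous quantities for the penalty $h$. Then $\hat z$ maximizes $\langle\cdot,\hat p\rangle$ over $V$. Hence $\langle\hat z-v,\hat p\rangle\ge0$ and $\langle\hat z-v,p\rangle\le2L\tau|u|$. Subtracting, and using $\hat z-v=u-\hat u-s\theta$, gives

$$|\hat u-u|^2\le L|\hat u-u|+2L|u| .$$

Thus $|\hat u|\le C\sqrt K$ with probability at least $\frac12$. As $|\hat u|$ is 1-Lipschitz in $g$, its variance is at most 1, and so $\mathbb E|\hat u|^2\le CK$. ∎

## 4 Conclusion

The similarities with lasso and ridge regression observed in [1] extend to all of convex regularization. With a suitable disturbance set, one convex min-max problem does, up to constants, what an oracle could do with any list of penalties. It does so without knowing the noise level or the size of the signal.

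The result is statistical, and it has limits. The set $\mathcal U$ depends on $\Sigma$ and comes from a fixed-point argument followed by a limit. We give no efficient way to evaluate its support function, and the constants are not optimized. The noise is Gaussian. For the sample-wise adversary the features are Gaussian too, and the benchmark is the idealized estimator (2). The main open question is which lists admit a merged adversary that is also computationally tractable.
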